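# SVRG++ with Arbitrary Sampling: The Exact Rate on Non-degenerate Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

SVRG++ is guaranteed to find an ε-optimal solution of a convex composite problem with $O(1/\varepsilon)$ component gradients. We determine how many it really uses on a fixed problem as $\varepsilon\to0$. We assume smooth convex losses with locally Lipschitz Hessians, a polyhedral regularizer and a non-degenerate minimizer, but no global strong convexity. With its usual constant step size and any positive sampling distribution, the method then almost surely needs only $O(2^{\sqrt{2\log_2(1/\varepsilon)}})$ gradients. If the sampling noise is non-zero and irreducible, this rate is exact on almost every run that does not reach the minimizer in finite time, and the leading constant is given by a Lyapunov exponent. Our bounds on this constant show that sampling by smoothness can be asymptotically slower than uniform sampling by an arbitrary factor. They also show that mixing in leverage scores and restarting each epoch at the snapshot bounds the constant by a multiple of the active dimension, whatever the condition number.

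## 1 Introduction

Consider the minimization of

$$F(x)=f(x)+\Psi(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

over $x\in\mathbb R^d$, where each $f_i$ is convex and $L_i$-smooth and $\Psi$ is convex. Standard examples are

- ridge regression, with quadratic $f_i$ and $\Psi\equiv0$;
- the lasso and the elastic net, with quadratic $f_i$ and $\Psi=\sigma\|\cdot\|_1$;
- $L_1$-penalized logistic regression.

Write $L=\max_iL_i$ and $\bar L=\frac1n\sum_iL_i$.

SVRG++ (Allen-Zhu and Yuan, 2016) differs from proximal SVRG (Xiao and Zhang, 2014) in two ways: its epochs double in length, and each starts at the last iterate of the previous one. Kern and György (2016) sample component $i$ with probability proportional to $L_i$. Their method, SVRG++NUS, has complexity $O(n\log(1/\varepsilon)+\bar L/\varepsilon)$, and they use $\tau=L/\bar L$ to predict its advantage over uniform sampling. In their experiments it competes with linearly convergent methods even on ridge regression, which a $1/\varepsilon$ bound does not explain. How fast does it actually converge on such problems, and what does the sampling distribution contribute?

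To our knowledge, only polynomial rates have been proved for SVRG++ and its variants (see also Defazio and Gower, 2020). Under strong convexity, the usual constant-step analyses of SVRG give a factor per epoch that stays away from zero as the epoch grows (Xiao and Zhang, 2014; Lei and Jordan, 2017). With doubling epochs, this is again a polynomial rate. Vanishing factors have been obtained by shrinking the step size (Hannah et al., 2018) or by using Hessians (Roosta-Khorasani and Mahoney, 2019; Dereziński, 2022). Closest to our setting, Poon et al. (2018) prove finite identification of the active set and local linear convergence for SVRG with fixed epochs. We also build on the theory of iterate averaging (Polyak and Juditsky, 1992), in particular on the constant-step covariance calculations of Bach and Moulines (2013) and Défossez and Bach (2015).

In this paper we show that, under assumptions (A1)–(A4) below and barring finite termination, the cost $T_S$ and the error $\varepsilon_S$ after $S$ epochs almost surely satisfy

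$$T_S\sim2\sqrt2\,D\cdot2^{\sqrt{2\log_2(1/\varepsilon_S)}}$$

for a deterministic $D>0$. The unmodified algorithm is therefore faster than every polynomial rate, but it is not linearly convergent. The constant $D$ scales as the inverse square root of the step size, and a large $\tau$ does not imply that smoothness-based sampling reduces it.

## 2 The convergence rate of SVRG++ with arbitrary sampling

Let $\boldsymbol p$ be a distribution with all $p_i>0$, and put $L_p=\max_iL_i/(np_i)$. Algorithm 1 with the warm start and $\eta=1/(7L_p)$ is SVRG++ for uniform $\boldsymbol p$, and SVRG++NUS for $p_i\propto L_i$. We analyze the restart rule alongside it.

**Algorithm 1** SVRG++ with sampling distribution $\boldsymbol p$

> **input** $\tilde x^0=x_0^1\in\operatorname{dom}\Psi$, an integer $m_0\ge1$, a step size $\eta>0$
> **for** $s=1,2,\dots$ **do**
> &emsp;compute $\nabla f(\tilde x^{s-1})$ and set $m_s=2^sm_0$
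> &emsp;**for** $t=0,\dots,m_s-1$ **do**
> &emsp;&emsp;draw $i\sim\boldsymbol p$ independently
> &emsp;&emsp;$\xi_t^s=(\nabla f_i(x_t^s)-\nabla f_i(\tilde x^{s-1}))/(np_i)+\nabla f(\tilde x^{s-1})$
> &emsp;&emsp;$x_{t+1}^s=\operatorname{prox}_{\eta\Psi}(x_t^s-\eta\xi_t^s)$
> &emsp;$\tilde x^s=\frac1{m_s}\sum_{t=1}^{m_s}x_t^s$
> &emsp;$x_0^{s+1}=x_{m_s}^s$ (*warm start*) or $x_0^{s+1}=\tilde x^s$ (*restart*)

Let $x^*$ be a minimizer of $F$. Let $V$ be the subspace orthogonal to all differences of elements of $\partial\Psi(x^*)$, let $k=\dim V$, and let $\Pi$ be the orthogonal projection onto $V$. For the $L_1$ penalty, $V$ is spanned by the non-zero coordinates of $x^*$. For $\Psi\equiv0$, it is $\mathbb R^d$. We assume:

- **(A1)** Each $f_i$ has a Lipschitz Hessian near $x^*$.
- **(A2)** $\Psi$ is polyhedral, and $-\nabla f(x^*)$ lies in the relative interior of $\partial\Psi(x^*)$.
- **(A3)** $k\ge1$, and $H=\frac1n\sum_iH_i$ has smallest eigenvalue $\mu>0$, where $H_i=\Pi\nabla^2f_i(x^*)|_V$.

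Here (A2) and (A3) are the usual strict complementarity and restricted injectivity conditions.

The matrices $A_i=\frac1nH^{-1/2}H_iH^{-1/2}$ sum to $I$. On symmetric matrices, with the trace inner product, define the self-adjoint map

$$\Phi(X)=\sum_ip_i\Big(\frac{A_i}{p_i}-I\Big)X\Big(\frac{A_i}{p_i}-I\Big)=\sum_i\frac{A_iXA_i}{p_i}-X.$$

We measure the sampling noise by

$$r=\lambda_{\max}(\Phi),\qquad \bar r=\Big\|\sum_i\frac{A_i^2}{p_i}\Big\|.$$

One has $r\le\bar r-1$ (Appendix A.4). The lower bounds need one more assumption:

- **(A4)** $r>0$, and no subspace of $V$ other than $\{0\}$ and $V$ is invariant under all the $A_i$.

For the lasso and logistic regression, (A4) holds whenever $k\ge2$ and some $k+1$ feature vectors, projected onto $V$, are in general linear position.

Write $\varepsilon_S=F(\tilde x^S)-F(x^*)$.

**Theorem 1.** *Assume (A1)–(A3) and $\eta\le1/(7L_p)$. There is a number $D\ge0$, depending only on $H_1,\dots,H_n$, $\boldsymbol p$, $\eta$ and the starting rule, with the following properties.*

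*(a) Almost surely, $\limsup_S(m_1\cdots m_S\,\varepsilon_S)^{1/S}\le D$. Moreover,*

$$D\le\sqrt{\frac{\bar r}{\eta\mu}}\quad\text{with the warm start},\qquad D\le\frac{15}{13}\,r\quad\text{with the restart}.$$

*(b) Assume also (A4). Almost surely, either $\tilde x^S=x^*$ for all large $S$, or*

$$\lim_{S\to\infty}(m_1\cdots m_S\,\varepsilon_S)^{1/S}=D.\tag{2}$$

*For both rules, $D\ge0.28\,r$. With the warm start, also $D\ge c\,\eta^{-1/2}$, where $c>0$ depends only on $H_1,\dots,H_n$ and $\boldsymbol p$.*

The proof is in Appendix A, where $D=e^{2\lambda}$ for the top Lyapunov exponent $\lambda$ of the random matrix (8).

To convert the theorem into a complexity bound, note that $S$ epochs use $T_S=Sn+2\sum_{s\le S}m_s\sim4m_S$ component gradients. Put $\Lambda(\varepsilon)=2^{\sqrt{2\log_2(1/\varepsilon)}}$. By (2),

$$\log_2\frac1{\varepsilon_S}=\sum_{s\le S}\log_2\frac{m_s}D+o(S)=\frac12\Big(\log_2\frac{m_S}D+\frac12\Big)^2+o(S).$$

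Hence $\Lambda(\varepsilon_S)\sim\sqrt2\,m_S/D$, that is, $T_S\sim2\sqrt2\,D\Lambda(\varepsilon_S)$. Let $T(\varepsilon)$ be the cost of the first ε-optimal snapshot. Since $T_{S+1}\sim2T_S$,

$$\liminf_{\varepsilon\to0}\frac{T(\varepsilon)}{\Lambda(\varepsilon)}=2\sqrt2\,D,\qquad\limsup_{\varepsilon\to0}\frac{T(\varepsilon)}{\Lambda(\varepsilon)}=4\sqrt2\,D.\tag{3}$$

Under (A1)–(A3) alone, the same calculation bounds the upper limit by $4\sqrt2\,D$.

The two starting rules differ because averaging reduces the snapshot error by a factor of order $m_s^{-1/2}$, while the last iterate gains no such factor. A warm start thus carries an older, larger error into the next epoch. With a restart, $D$ is within universal constants of $r$ for every admissible step size.

## 3 Comparing sampling distributions

We first compare the two published algorithms, each with its prescribed step size.

**Theorem 2.** *Let $n\ge2$, and let $\delta\in(0,1/n)$ be transcendental. On $\mathbb R^2$, take $f_1(x)=x_1^2/2$, $f_i(x)=\delta x_2^2/2$ for $i\ge2$, $\Psi\equiv0$ and $\tilde x^0=(1,1)$. Then, almost surely,*

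$$\liminf_{\varepsilon\to0}\frac{T_{\text{SVRG++NUS}}(\varepsilon)}{T_{\text{SVRG++}}(\varepsilon)}\ge\frac1{30\,n^{3/2}\sqrt\delta}.$$

As $\delta\to0$, this bound diverges while $\tau$ tends to $n$, its supremum over all problems.

*Proof.* For uniform sampling, $\bar r=n$, $\eta=1/7$ and $\mu\ge\delta/2$. Theorem 1(a) gives $D\le\sqrt{14n/\delta}$.

For $p_i\propto L_i$, the second coordinate runs Algorithm 1 on a one-dimensional problem that satisfies (A1)–(A4), with $r=1/((n-1)\delta)$. Its iterates are polynomials with rational coefficients in

$$\eta H=\frac{(n-1)\delta}{7(1+(n-1)\delta)},$$

and their constant term is 1. This number is transcendental, so no snapshot is zero. Theorem 1(b) applies with $D\ge0.28/(n\delta)$, and (3) gives the claim. ∎

A better distribution uses the numbers $\ell_i=\operatorname{tr}A_i$, which sum to $k$. For least squares these are the leverage scores used in randomized regression (Drineas et al., 2006).

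**Corollary 3.** *Assume (A1)–(A3).*

*(a) For $p_i=\frac{\ell_i}{2k}+\frac{L_i}{2n\bar L}$ and $\eta=1/(14\bar L)$,*

$$D\le\sqrt{28k\bar L/\mu}\quad\text{with the warm start},\qquad D\le2.4\,k\quad\text{with the restart}.$$

*(b) If every $H_i$ has rank at most one, then $D\ge0.28(k-1)$ for every $\boldsymbol p$ satisfying (A4), every $\eta\le1/(7L_p)$ and both starting rules.*

*Proof.* In (a), $L_p\le2\bar L$, and $A_i^2\preceq\ell_iA_i$ gives $\bar r\le2k$. In (b), the Cauchy–Schwarz inequality gives

$$r\ge\frac{\langle I,\Phi(I)\rangle}k=\frac1k\sum_i\frac{\ell_i^2}{p_i}-1\ge k-1.$$

Now apply Theorem 1. ∎

In Theorem 2, the cost of SVRG++NUS grows linearly with the condition number $\bar L/\mu$. Changing the distribution reduces this dependence to a square root, and restarting removes it. For the lasso and logistic regression with $k\ge2$ and (A4), the result is optimal within Algorithm 1 up to a universal factor.

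Strict complementarity cannot be dropped from Theorem 1. Take

$$f_1=\tfrac12(x_1-1)^2,\quad f_2=\tfrac12(x_2-2)^2,\quad\Psi=\tfrac12\|x\|_1,$$

with uniform sampling, $\eta=1/7$ and $\tilde x^0=(1,1)$. Here $x^*=(0,1)$, and only the relative interior condition fails. The first coordinate stays in $[0,1]$, and drawing index 1 moves it to $\frac67x_1+\frac1{14}\tilde x_1$. With positive probability, index 1 is drawn in at least a quarter of the steps of every epoch. On that event $\tilde x_1^S\ge56^{-S}$, so $\varepsilon_S\ge56^{-2S}/4=\Omega(T_S^{-12})$.

## 4 Conclusions

Under (A1)–(A4) and barring finite termination, SVRG++ uses $\Theta(2^{\sqrt{2\log_2(1/\varepsilon)}})$ gradients almost surely. This is far below its known guarantee, although any linearly convergent method eventually overtakes it. The results are asymptotic, and we have not bounded the time until this regime begins. The scores $\ell_i$ can be computed in advance for ridge regression, but in general they depend on $x^*$. Estimating them during the run is left open.

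## Appendix A: Proof of Theorem 1

We show that the rescaled errors follow a product of i.i.d. random matrices, up to exponentially small perturbations. We then bound the growth rate of this product and prove that the perturbed sequence grows at the same rate.

Below, "eventually" means almost surely for all large $s$. Constants $c,C>0$ may change from line to line, and the constants in almost sure $O(\cdot)$ bounds may be random. We write $\|a\|_W^2=a^\top Wa$ and $\Delta(x)=F(x)-F(x^*)$.

### A.1 Global convergence

**Lemma 4.** *Almost surely, $\frac1{m_s}\sum_{t=1}^{m_s}\Delta(x_t^s)=O(0.9^s)$.*

*Proof.* The one-step estimate follows Allen-Zhu and Yuan (2016) and Allen-Zhu (2017). Let $\mathcal D(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$, and consider a step from $x$ to $x^+$ with snapshot $\tilde x$. Each $f_i/(np_i)$ is convex and $L_p$-smooth. Splitting its gradient difference at $x^*$ gives

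$$\mathbb E\|\xi-\nabla f(x)\|^2\le4L_p\big(\mathcal D(x^*,x)+\mathcal D(\tilde x,x^*)\big)\le4L_p\big(\mathcal D(x^*,x)+\Delta(\tilde x)\big).$$

The three-point inequality for the proximal step, smoothness of $f$ and Young's inequality give

$$\mathbb E\Delta(x^+)+\mathcal D(x^*,x)\le\frac{\eta\,\mathbb E\|\xi-\nabla f(x)\|^2}{2(1-\eta L_p)}+\frac{\|x-x^*\|^2-\mathbb E\|x^+-x^*\|^2}{2\eta}.$$

Since $2\eta L_p/(1-\eta L_p)\le1/3$,

$$\mathbb E\Delta(x^+)\le\frac13\Delta(\tilde x)+\frac{\|x-x^*\|^2-\mathbb E\|x^+-x^*\|^2}{2\eta}.$$

Put $c_s=\frac13\mathbb E\Delta(\tilde x^{s-1})+\mathbb E\|x_0^s-x^*\|^2/(2\eta m_s)$. Summing over the steps shows that $c_s$ bounds $\frac1{m_s}\sum_t\mathbb E\Delta(x_t^s)$, and also bounds $\mathbb E\|x_t^s-x^*\|^2/(2\eta m_s)$ for every $t$. By convexity, $c_{s+1}\le(\frac13+\frac12)c_s$ under either starting rule. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

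### A.2 The limiting matrices

Let $B_i=H_i/(np_i)$. For an i.i.d. index sequence $(i_t)_{t\in\mathbb Z}$, put

$$N_t=B_{i_t}-H,\qquad P_{t,u}=(I-\eta B_{i_{t-1}})\cdots(I-\eta B_{i_u}),\qquad P_{t,t}=I.$$

We have $\mathbb EN_t=0$ and $0\preceq\eta B_i\preceq I/7$. Therefore

$$\mathbb E(I-\eta B_{i_t})^2\preceq I-\tfrac{13}7\eta H,\qquad\|P_{t,u}\|\le1,\qquad\mathbb E\|P_{t,u}\|^2\le k(1-\eta\mu)^{t-u}.\tag{4}$$

Define $Y_0=0$ and

$$Y_{t+1}=(I-\eta B_{i_t})Y_t+\eta N_t=(I-\eta H)Y_t+\eta N_t(I-Y_t).\tag{5}$$

By (4), the series

$$U=\sum_{t\ge1}P_{t,0},\qquad Z=\eta\sum_{u<0}P_{0,u+1}N_u$$

converge in $L^2$. The matrix $Z$ has mean zero and is the stationary solution of (5) at time 0. Telescoping $P_{t+1,0}-P_{t,0}$ and $Y_{t+1}-Y_t$ gives

$$U=(\eta H)^{-1}-I-H^{-1}\sum_{t\ge0}N_tP_{t,0},\tag{6}$$

$$\sum_{t=1}^mY_t=H^{-1}\sum_{t=0}^{m-1}N_t(I-Y_t)+\big(I-(\eta H)^{-1}\big)Y_m.\tag{7}$$

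Let $\Gamma$ be a centered Gaussian matrix whose entries have the same covariances as those of $H^{-1}N_0(I-Z)$. With $\Gamma,U,Z$ independent, define

$$M=\begin{pmatrix}\Gamma&U\\\omega Z&0\end{pmatrix},\qquad\omega=\begin{cases}1/\sqrt2&\text{for the warm start},\\0&\text{for the restart}.\end{cases}\tag{8}$$

Let $M_1,M_2,\dots$ be i.i.d. copies of $M$. Since $\mathbb E\log^+\|M\|<\infty$, the theorem of Furstenberg and Kesten (1960) shows that $\frac1N\log\|M_N\cdots M_1\|$ converges almost surely to

$$\lambda=\lim_N\frac1N\mathbb E\log\|M_N\cdots M_1\|\in[-\infty,\infty).$$

We set $D=e^{2\lambda}$.

**Lemma 5.** *Using the indices of epoch $s$ and independent auxiliary randomness, one can construct a copy $(\Gamma_s,U_s,Z_s)$ of $(\Gamma,U,Z)$ for each $s$ such that, almost surely,*

$$\Big\|m^{-1/2}\sum_{t=1}^mY_t-\Gamma_s\Big\|+\Big\|\sum_{t=1}^mP_{t,0}-U_s\Big\|+\|Y_m-Z_s\|=O(m^{-1/20}).$$

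*Here $m=m_s$, and $Y_t,P_{t,0}$ are formed from the indices of epoch $s$.*

*Proof.* Only large $s$ matter. Let $h=\lfloor m^{1/8}\rfloor$. Build $U_s$ from the first $h$ indices of the epoch followed by fresh indices. Build $Z_s$ from the last $h$ indices preceded by fresh ones. By (4), both errors are $O(e^{-ch})$ in $L^2$.

Split the remaining indices into blocks of length $h$, discarding an incomplete block. On the right of (7), keep only the summands in these blocks. In each of them, replace $Y_t$ by the solution $Y_t'$ of (5) restarted from zero at the beginning $t_0$ of its block. The summands are martingale differences, and $Y_t-Y_t'=P_{t,t_0}Y_{t_0}$. After division by $\sqrt m$, these changes have mean square $O(1/h+h/m)=O(1/h)$.

What remains is a sum of at most $m/h$ independent centered block sums. Each has norm $O(h^2/\sqrt m)$ and second moment $O(h/m)$. Their third moments therefore add up to $\beta=O(m^{-1/4})$.

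Yurinskii's coupling (Pollard, 2002, Chapter 10) matches such a sum with a centered Gaussian of the same covariance, to within $3\delta$. It fails with probability at most $C\beta\delta^{-3}(1+|\log(\beta\delta^{-3})|)$, where $C$ depends only on the dimension. Take $\delta=m^{-1/20}$.

The second moments of $Y_t'$ converge geometrically in $t-t_0$ to those of $Z$. So the covariance of this Gaussian differs from that of $\Gamma$ by $O(1/h)$, and the two can be coupled with mean square error $O(1/h)$. This defines $\Gamma_s$ from the middle indices and auxiliary randomness, so it is independent of $U_s$ and $Z_s$. By Chebyshev's inequality, all failure probabilities are summable in $s$. ∎

From now on, $M_s$ is formed from $(\Gamma_s,U_s,Z_s)$. These matrices are i.i.d., and $M_s$ is independent of the earlier epochs. Since $\mathbb E\|M\|^2<\infty$, eventually $\|M_s\|\le s$, and likewise $\|Z_s\|\le s$.

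### A.3 Linearization

Let $y_s=\tilde x^s-x^*$ and $z_s=x_0^{s+1}-x^*$, and put

$$v_s=(a_s,b_s)=\sqrt{m_1\cdots m_s}\,\big(\Pi y_s,\ \Pi z_s/\sqrt{m_{s+1}}\big).$$

**Lemma 6.** *Eventually $y_s,z_s\in V$ and*

$$\|v_s-M_sv_{s-1}\|\le2^{-s/21}\|v_{s-1}\|.\tag{9}$$

*Moreover, $m_1\cdots m_s\,\varepsilon_s=(\frac12+o(1))\|a_s\|_H^2$ almost surely.*

*Proof.* **Local structure.** Since $\Psi$ is polyhedral, $\Psi(x^*+w)=\Psi(x^*)+\sup_{g\in\partial\Psi(x^*)}\langle g,w\rangle$ for small $w$. By (A1) and (A2),

$$\Delta(x^*+w)\ge\tfrac12w^\top\nabla^2f(x^*)w+c\|w-\Pi w\|-C\|w\|^3$$

for small $w$. With (A3) and convexity, this gives $\Delta(x^*+w)\ge c\min\{\|w\|^2,1\}$ for all $w$.

For small $w\in V$, we have $\Delta(x^*+w)=\frac12\|w\|_H^2+O(\|w\|^3)$ and $\partial\Psi(x^*+w)\supseteq\partial\Psi(x^*)$. The inclusion and (A2) imply that, for all small $w\in\mathbb R^d$,

$$\operatorname{prox}_{\eta\Psi}\big(x^*-\eta\nabla f(x^*)+w\big)=x^*+\Pi w.$$

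In epoch $s$, write $e_t=x_t^s-x^*$, $y=y_{s-1}$ and $m=m_s$. If $e_t$ and $y$ are small, it follows that $e_{t+1}\in V$ and $\|e_{t+1}\|\le C(\|e_t\|+\|y\|)$. If also $e_t\in V$, then

$$e_{t+1}=(I-\eta B_{i_t})e_t+\eta N_t\Pi y+\rho_t,\qquad\|\rho_t\|\le C\big(\|e_t\|^2+\|y\|^2+\|y-\Pi y\|\big).\tag{10}$$

**Identification.** By (4), Markov's inequality and a union bound, eventually $\|P_{t,u}\|^2\le\min\{1,m^3(1-\eta\mu)^{t-u}\}$ for all $0\le u\le t\le m$. Hence $\sum_{u=0}^t\|P_{t,u}\|\le Cs$ for every $t$.

Suppose $\nu=\|e_u\|+\|y\|\le s^{-3}$ for some $u$. Unrolling (10) and inducting on $t$ gives

$$e_t\in V\quad\text{and}\quad\|e_t\|\le C's\nu\qquad(u<t\le m).\tag{11}$$

The induction closes because $(C's\nu)^2\le\nu$ for large $s$.

By Lemma 4, $\|y_s\|=O(0.95^s)$, and some iterate of epoch $s$ satisfies the same bound. Applying (11) from that iterate gives

$$\nu_s:=\|y_s\|+\|z_s\|=O(0.96^s).$$

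Applying (11) with $u=0$ then shows that eventually $y_s,z_s\in V$.

**The remainder.** From then on, (10) and (11) give, uniformly in $t$,

$$e_t=P_{t,0}z_{s-1}+Y_ty_{s-1}+O(s^3\nu_{s-1}^2).\tag{12}$$

Average (12) over $t$, and also evaluate it at $t=m$. By Lemma 5, eventually

$$\|y_s\|\le0.97^s\nu_{s-1},\qquad\|z_s\|\le Cs\|y_{s-1}\|+0.97^s\nu_{s-1}.$$

Thus $\nu_{s+1}\le Cs\,0.97^s\nu_{s-1}$, and $\nu_s$ decays faster than every power of $m_s$. So does $\|P_{m,0}\|$.

Now rescale the same two consequences of (12), using $\sqrt{m_1\cdots m_s}\,\nu_{s-1}\le2m_s\|v_{s-1}\|$. Lemma 5 gives

$$a_s=\Gamma_sa_{s-1}+U_sb_{s-1}+O(m_s^{-1/20})\|v_{s-1}\|.$$

With the warm start, $b_s=Z_sa_{s-1}/\sqrt2$ up to an error of the same order. With the restart, $b_s=a_s/\sqrt{m_{s+1}}$ is itself at most of that order. This proves (9). The last claim follows from the expansion of $\Delta$ on $V$. ∎

### A.4 Bounds on D

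A self-adjoint map $\Theta$ that preserves the positive semidefinite cone satisfies $|\langle X,\Theta X\rangle|\le\langle|X|,\Theta|X|\rangle$. Its norm is therefore its largest eigenvalue, which has a positive semidefinite eigenmatrix. For $\Theta=\Phi$, taking the trace of the eigenvalue equation gives $r\le\|\Phi(I)\|=\bar r-1$.

Let $\hat\Gamma=H^{1/2}\Gamma H^{-1/2}$ and $\Phi_\eta(X)=\mathbb E[\hat\Gamma X\hat\Gamma^\top]$.

**Lemma 7.** *The map $\Phi_\eta$ is self-adjoint, and its norm $r_\eta$ lies in $[r,15r/13]$. Under (A4), the following also hold.*

*(i) $\Phi_\eta(X)=r_\eta X$ for some $X\succ0$.*

*(ii) For every large $J$ there is $c_J>0$ with $\mathbb E\langle w,\Gamma_J\cdots\Gamma_1a\rangle^2\ge c_J\|w\|^2\|a\|^2$ for all $a,w$.*

*(iii) $\mathbb P(\|\Gamma a+w\|<u\|a\|)\le Cu$ for all $a,w$ and $u>0$, with $C$ independent of $\eta$.*

*Proof.* Define

$$\mathcal HX=H^{1/2}XH^{1/2},\qquad\mathcal PX=\mathbb E[(I-\eta B_i)X(I-\eta B_i)],\qquad\mathcal Q=\eta^2\mathcal H(I-\mathcal P)^{-1}\mathcal H.$$

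Stationarity in (5) and $\mathbb EZ=0$ give $(I-\mathcal P)\,\mathbb E[ZWZ^\top]=\eta^2\,\mathbb E[N_0WN_0]$ for symmetric $W$. Substituting this into the covariance of $\Gamma$ yields

$$\Phi_\eta=\Phi+\Phi\mathcal Q\Phi.$$

Both terms are self-adjoint and preserve the positive semidefinite cone.

Both $\mathbb E\operatorname{tr}(WB_iWB_i)$ and $\operatorname{tr}(WHWH)$ are at most $L_p\operatorname{tr}(WHW)$. Hence

$$\langle W,(I-\mathcal P)W\rangle\ge\tfrac{13}7\eta\operatorname{tr}(WHW)\ge\tfrac{13}2\eta^2\big(\mathbb E\operatorname{tr}(WB_iWB_i)+\operatorname{tr}(WHWH)\big).$$

This says that $\mathcal Q^{-1}\succeq\frac{13}2(\Phi+2I)$ as quadratic forms. The spectrum of $\Phi$ lies in $[-\min\{1,r\},r]$, so $\mathcal Q\succ0$ and $\Phi^2\preceq r(\Phi+2I)$. Therefore

$$\|\Phi\mathcal Q\Phi\|=\|\mathcal Q^{1/2}\Phi^2\mathcal Q^{1/2}\|\le2r/13,$$

which proves the bounds on $r_\eta$.

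Assume (A4), and let $X\succeq0$ be a non-zero top eigenmatrix of $\Phi_\eta$. If $Xw=0$, then $w^\top\Phi(X)w=0$, so $XA_iw=0$ for all $i$. Thus $\ker X$ is invariant, and $X\succ0$. This is (i).

The eigenvalue $r_\eta$ is simple, since a second eigenmatrix could be combined with $X$ into a non-zero singular positive semidefinite one. Also $r_\eta>r$, because $\mathcal Q\succ0$ and $r>0$. All eigenvalues of $\Phi_\eta$ are at least $-r$, so $r_\eta^{-J}\Phi_\eta^J$ converges to the orthogonal projection onto the span of $X$. This gives (ii).

Finally, $\ker\Phi(I)$ is a proper invariant subspace, so $\Phi(I)\succ0$. Since $\Phi_\eta(I)\succeq\Phi(I)$, the Gaussian vector $\Gamma a$ has variance at least $c\|a\|^2$ in some direction, with $c$ independent of $\eta$. This gives (iii). ∎

Let $\alpha_j$ be the first component of $M_j\cdots M_1v$, for a fixed $v$. Then

$$\alpha_j=\Gamma_j\alpha_{j-1}+K_j\alpha_{j-2},\qquad K_j=\omega U_jZ_{j-1}\qquad(j\ge2),\tag{13}$$

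where $\Gamma_j$, $K_j$ and $(\alpha_{j-1},\alpha_{j-2})$ are independent.

**Upper bounds.** With the restart, $\mathbb E\|M_N\cdots M_1\|^2=O(r_\eta^N)$. Jensen's inequality gives $D\le r_\eta\le15r/13$.

For the warm start, put $q=\sqrt{\bar r/(\eta\mu)}$. The number $\bar r$ is the least one with $\mathbb E[B_iH^{-1}B_i]\preceq\bar rH$. So $\bar r\le L_p/\mu\le1/(7\eta\mu)$, and hence $\bar r\le q/\sqrt7$.

For $W\in\{I,H^{-1}\}$, stationarity in (5) gives

$$2\,\mathbb E\|Za\|_{WH}^2=\eta\,\mathbb E\|B_{i_0}Za\|_W^2+\eta\,\mathbb E\|N_0a\|_W^2.$$

The choice $W=I$ yields $\mathbb E\|Za\|_H^2\le\|a\|_H^2/13$. The choice $W=H^{-1}$ and the definition of $\Gamma$ then yield

$$\mathbb E\|Za\|^2\le\tfrac7{13}\eta\bar r\|a\|_H^2,\qquad\mathbb E\|\Gamma a\|_H^2\le\tfrac{14}{13}\bar r\|a\|_H^2.\tag{14}$$

By (4), $\sum_{t\ge0}\mathbb E\|P_{t,0}b\|_H^2\le\frac7{13\eta}\|b\|^2$. So (6) gives

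$$\mathbb E\|Ub\|_H^2\le\Big(\frac1{\eta^2\mu}+\frac{7\bar r}{13\eta}\Big)\|b\|^2\le\frac{14}{13\eta^2\mu}\|b\|^2.$$

Inserting these bounds in (13),

$$\mathbb E\|\alpha_j\|_H^2\le\frac{14q}{13\sqrt7}\,\mathbb E\|\alpha_{j-1}\|_H^2+\Big(\frac{7q}{13}\Big)^2\mathbb E\|\alpha_{j-2}\|_H^2.$$

Since $\frac{14}{13\sqrt7}+\frac7{13}<1$, the second moments are $O(q^j)$. Hence $D\le q$.

**The lower bound $0.28\,r$.** Assume (A4), take $v=(a,0)$ with $a\ne0$, and put $W=H^{1/2}XH^{1/2}$ with $X$ from Lemma 7(i). For fixed $\alpha$, the variable $\|\Gamma\alpha\|_W^2$ is distributed as $\sum_l\gamma_lg_l^2$. Here the $g_l$ are standard Gaussians, $\gamma_l\ge0$ and $\sum_l\gamma_l=r_\eta\|\alpha\|_W^2$.

Shifting a centered Gaussian vector stochastically increases its norm (Anderson, 1955). Concavity of the logarithm, used as in Barvinok (1999), therefore gives

$$\mathbb E\log\|\alpha_j\|_W^2\ge\mathbb E\log\|\alpha_{j-1}\|_W^2+\log r_\eta+\mathbb E\log g_1^2.$$

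As $\exp(\mathbb E\log g_1^2)=0.2807\ldots$, we obtain $D\ge0.28\,r$. In particular, $\lambda$ is finite.

**The lower bound $c\,\eta^{-1/2}$.** Consider the warm start. In this step, constants do not depend on $\eta$. By the previous bound we may assume $\eta<1$.

By (14), $\mathbb E\|Z\|^2=O(\eta)$. Unrolling the second form of (5) and using martingale orthogonality gives

$$Z=\eta\sum_{t\ge0}(I-\eta H)^tN_{-t-1}+Z',\qquad\mathbb E\|Z'\|^2=O(\eta^2).$$

By (6), $\mathbb E\|U-(\eta H)^{-1}\|^2=O(1/\eta)$. Consequently,

$$UZ=H^{-1}\sum_{t\ge0}(I-\eta H)^tN_{-t-1}+E,\qquad\mathbb E\|E\|^2=O(1).$$

Apply the series to a unit vector. Since $\Phi(I)\succ0$, the component of the result along some eigenvector of $H$ is a sum of independent bounded variables with total variance at least $c/\eta$. By the Berry–Esseen theorem, it lies in any interval of length $l$ with probability at most $C(l+1)\sqrt\eta$. Also $\mathbb P(\|E\|>\eta^{-1/6})\le C\eta^{1/3}$.

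Let $R=\sqrt\eta\,\|\alpha_j\|/\|\alpha_{j-2}\|$. These estimates and the independence in (13) give $\mathbb P(R<u)\le C(u+\eta^{1/3})$. Two applications of Lemma 7(iii) give $\mathbb P(R<u)\le C(u/\sqrt\eta)^{1/2}$. Using the first bound for $u\ge\sqrt\eta$ and the second for $u<\sqrt\eta$,

$$\mathbb E\log R\ge-\int_0^1\mathbb P(R<u)\,\frac{du}u\ge-C.$$

Summing over even $j$ gives $2\lambda\ge\frac12\log(1/\eta)-C$, that is, $D\ge c\,\eta^{-1/2}$.

### A.5 The growth rate of the errors

By Lemma 6, it remains to study $\frac1s\log\|a_s\|$. Iterating (9) with $\|M_s\|\le s$ shows that eventually

$$\|v_{s+N}-M_{s+N}\cdots M_{s+1}v_s\|\le2^{-s/22}\|v_s\|\qquad\text{for all }N\le3\sqrt s.\tag{15}$$

For fixed $N$ and $\delta>0$, the strong law of large numbers gives

$$\limsup_s\tfrac1s\log\|v_s\|\le\tfrac1N\mathbb E\log\big(\|M_N\cdots M_1\|+\delta\big).$$

Letting $\delta\to0$ and then $N\to\infty$ bounds the upper limit by $\lambda$. This proves part (a).

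Now assume (A4). If $y_s=z_s=0$ for some $s$, the algorithm stays at $x^*$. Otherwise $v_s\ne0$ eventually, and we work on this event.

**Step 1: eventually $\kappa_s:=\|a_s\|/\|v_s\|\ge s^{-4}$.** By Lemma 7(iii) and the Borel–Cantelli lemma, eventually

$$\|\Gamma_sa_{s-1}+U_sb_{s-1}\|\ge s^{-2}\|a_{s-1}\|.$$

If $\kappa_{s-1}\ge(s-1)^{-4}$, then (9) gives $\|a_s\|\ge\frac12s^{-2}\|a_{s-1}\|$ and $\|b_s\|\le2s\|a_{s-1}\|$. Hence $\kappa_s\ge s^{-4}$, and the property persists once it holds at a large $s$.

To see that it occurs, note that $\mathbb EU\succeq6I$ by (6). The Paley–Zygmund inequality gives $\mathbb P(\|Ub\|\ge\|b\|)\ge c$ uniformly in $b$. By the conditional Borel–Cantelli lemma, $\|U_sb_{s-1}\|\ge\|b_{s-1}\|$ infinitely often. At any large such $s$, either $\kappa_{s-1}\ge(s-1)^{-4}$ already, or (9) gives $\kappa_s\ge1/2$.

**Step 2: alignment with the next block.** Let $s=j^2$ and $R_j=M_{(j+1)^2}\cdots M_{s+1}$. We claim that eventually

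$$\|R_jv_s\|\ge j^{-C}\|R_j\|\,\|v_s\|.\tag{16}$$

Fix $J\ge2$ such that Lemma 7(ii) holds for $J$ and $J-1$. Let $\alpha_l$ now be the first component of $M_{s+l}\cdots M_{s+1}v_s$. Then $R_jv_s=Q(\alpha_J,\alpha_{J-1})$, where

$$Q=M_{(j+1)^2}\cdots M_{s+J+1}\operatorname{diag}(I,\omega Z_{s+J}).$$

The same factorization holds for every input vector, so eventually $\|R_j\|\le j^C\|Q\|$. If $(w_1,w_2)$ is a top unit right singular vector of $Q$, then

$$\|R_jv_s\|\ge\|Q\|\,|\pi|,\qquad\pi=\langle w_1,\alpha_J\rangle+\langle w_2,\alpha_{J-1}\rangle.$$

Condition on $v_s$ and on all the matrices $\Gamma,U,Z$ of this block except $\Gamma_{s+1},\dots,\Gamma_{s+J}$. This fixes $Q$, and $\pi$ becomes a Gaussian polynomial of degree at most $J$, affine in each of these $J$ matrices. Terms involving different subsets of them are orthogonal.

By (13), the term involving all $J$ matrices is $\langle w_1,\Gamma_{s+J}\cdots\Gamma_{s+1}a_s\rangle$. The term involving exactly the first $J-1$ is $\langle w_2,\Gamma_{s+J-1}\cdots\Gamma_{s+1}a_s\rangle$. Lemma 7(ii) thus gives $\mathbb E\pi^2\ge c\|a_s\|^2$.

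For a Gaussian polynomial of degree at most $J$, the inequality of Carbery and Wright (2001) states that

$$\mathbb P\big(|\pi|<u(\mathbb E\pi^2)^{1/2}\big)\le CJu^{1/J}.$$

Taking $u=j^{-2J}$ shows that eventually $|\pi|\ge cj^{-2J}\|a_s\|$. With Step 1, this proves (16).

**Step 3: conclusion.** Since $\lambda$ is finite,

$$\|R_j\|\ge\frac{\|M_{(j+1)^2}\cdots M_1\|}{\|M_{j^2}\cdots M_1\|}=e^{o(j^2)}.$$

The error in (15) is therefore negligible compared with (16), and eventually

$$\|v_{(j+1)^2}\|\ge\tfrac12j^{-C}\|R_j\|\,\|v_{j^2}\|.$$

Multiplying these inequalities and using submultiplicativity of the norm,

$$\log\|v_{j^2}\|\ge\log\|M_{j^2}\cdots M_1\|-O(j\log j)=\lambda j^2-o(j^2).$$

For $(j-1)^2\le s\le j^2$, (9) gives $\log\|v_s\|\ge\log\|v_{j^2}\|-O(j\log j)$. Together with the upper bound and Step 1, this shows that $\frac1s\log\|a_s\|\to\lambda$. Lemma 6 now gives (2), which completes the proof. ∎
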